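# Sharp Thresholds for Plug-in Adaptive Control of Partially Observed Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how accurate the parameter estimates must be, in the worst case, for certainty-equivalent control with a recursive plug-in filter to be self-optimizing when the filter is not assumed to forget. The models are finite, with Lipschitz transition matrices of fixed zero pattern and uniformly bounded concave relative value functions. The estimates are consistent. They either change only at dyadic times or have increments $O(1/t)$, in which case the relative value functions are assumed Lipschitz in the parameter. For estimates with mean square error $O(1/t)$, it suffices that the filter give the true state a probability of larger order than $1/t$. For predictable estimates, it suffices that the cumulative Kullback–Leibler error be eventually at most $\lambda\log T$ with $\lambda<1$. A four-state example shows that the order $1/t$ and the constant $1$ are both exact. In a two-state example, sample means of $d\ge3$ parameters lead to failure at one parameter value and suitable priors.**

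## I. INTRODUCTION

A simple way to control a partially observed Markov decision process (POMDP) with an unknown parameter is to insert the current estimate into both the filter recursion and the optimal feedback law. Such plug-in filters were analyzed in [1], and the method of [7] derives self-optimality from their convergence to the true filter. Hsu, Chuang and Arapostathis [11] obtain this convergence from a forgetting condition on products of transition matrices, provided that the estimates converge fast enough. Under forgetting, however, their bound [11, (12)] is a geometrically weighted sum of past parameter errors, which vanishes whatever the speed. Speed becomes the issue when forgetting is dropped.

Related results also rely on ergodicity or accuracy of the filter. Uniform ergodicity is used in [5]. The average-cost bounds of [4] concern a fixed incorrect model under contraction conditions. A bounded solution of the optimality equation is assumed in [12], as it is here, but for infinite parameter sets that paper also assumes that the estimated belief approaches the true one.

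Under Assumptions 2.1–2.3 below, none of which concerns filter stability, we show that filter accuracy can be replaced by a much weaker requirement. For estimates with mean square error $O(1/t)$, the probability given to the true state may tend to zero, as long as it does so more slowly than $1/t$. We also find the critical speeds of the estimates. They are $t^{-1/2}$ for predictable estimates, with an exact model-independent constant, and $t^{-1}$ for estimates that may use the observation being filtered, as [11] permits. The lower bounds hold in a model that satisfies the forgetting condition of [11] whenever the estimate is held constant. We know of no earlier thresholds of this kind.

Several ingredients have precedents. The loss of $(d/2)\log t$ in log-likelihood by plug-in predictors with $d$ parameters is familiar from [3], [13], and the normalization in Section II-D is in the style of [14]. That slow learning from costly information is fragile under a small fixed misspecification was shown in [8].

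Section II sets up the problem. Section III proves the sufficient conditions and then gives the two examples. A random walk estimate is deferred to the Appendix.

## II. PRELIMINARIES

### A. Partially Observed Markov Decision Process

The state, observation and action spaces $\boldsymbol X,\boldsymbol Y,\boldsymbol U$ are finite, and $N_x=|\boldsymbol X|$. The cost $c(x,u)$ lies in $[0,1]$, and $c_u$ is the column vector $c(\cdot,u)$. The parameter set $\Theta$ is a compact subset of a Euclidean space with norm $\|\cdot\|$. For $\vartheta\in\Theta$, the entry $Q(y,u,\vartheta)_{ij}$ is the probability of moving from $i$ to $j$ and observing $y$ under action $u$. The true parameter is $\theta$.

Let $\boldsymbol\Psi$ be the set of probability row vectors on $\boldsymbol X$. The law $\psi_0$ of $X_0$ is known, and $\psi_t$ is the conditional law of $X_t$ given $Y^t=(Y_1,\dots,Y_t)$. We write $\mathcal F_t$ for the history of states and observations up to time $t$. The letter $C$ denotes constants that do not depend on time.

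*Assumption 2.1:* Each entry of $Q(y,u,\cdot)$ is Lipschitz on $\Theta$, and is either identically zero or nowhere zero.

By compactness there is then a constant $K$ such that, entrywise,
$$Q(y,u,\vartheta')\le e^{K\|\vartheta-\vartheta'\|}Q(y,u,\vartheta).\tag{1}$$

### B. Ergodic Control

The cost of a policy is $J=\limsup_T T^{-1}\mathbb E\sum_{t<T}c(X_t,U_t)$. A function $h$ on $\boldsymbol\Psi$ is extended to nonnegative row vectors by $h(a\psi)=ah(\psi)$, $a\ge0$.

*Assumption 2.2:* There is $H<\infty$ such that, for each $\vartheta$, some constant $\rho_\vartheta$ and some concave $h_\vartheta:\boldsymbol\Psi\to[0,H]$ satisfy
$$h_\vartheta(\mu)+\rho_\vartheta\,\mu\mathbf 1=\min_u\Big\{\mu c_u+\sum_y h_\vartheta\big(\mu Q(y,u,\vartheta)\big)\Big\},\qquad \mu\ge0.\tag{2}$$
The feedback law $\pi^*(\psi,\vartheta)$ selects a minimizer at $\mu=\psi$.

Sufficient conditions for a bounded concave solution are given in [9], [10]. Iterating (2) shows that the optimal $n$-stage cost is within $H$ of $n\rho_\vartheta$. Hence $\rho_\vartheta\in[0,1]$ is the optimal average cost. It is continuous in $\vartheta$, being a uniform limit of continuous functions. The extension of $h_\vartheta$ is superadditive and nonnegative, so it is nondecreasing in each coordinate.

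### C. Adaptive Control

The estimate $\hat\theta_t\in\Theta$ is a function of $Y^t$, defined on all strings. The estimates are *predictable* if $\hat\theta_{t+1}$ depends only on $Y^t$. The adaptive policy $\pi^a$ of [11] starts from $\hat\psi_0=\psi_0$ and sets
$$U_t=\pi^*(\hat\psi_t,\hat\theta_t),\qquad 
\hat\psi_{t+1}=\frac{\hat\psi_tQ(Y_{t+1},U_t,\hat\theta_{t+1})}{\hat\psi_tQ(Y_{t+1},U_t,\hat\theta_{t+1})\mathbf 1}.\tag{3}$$
If the denominator vanishes, we put $\hat\psi_{t+1}=\hat\psi_t$. By Assumption 2.1 this has probability zero, and $\hat\psi_t(X_t)>0$ almost surely (a.s.). The symbols $\mathbb P$ and $\mathbb E$ refer to the true system under $\pi^a$. The policy is *self-optimizing* if $J=\rho_\theta$.

The forgetting condition [11, Assumption 3.2] requires positive row sums of all $Q(y,u,\vartheta)$. It also requires constants $\varepsilon>0$ and $N_b$ such that, for all $\vartheta,\psi_0,i,i',j$, some $k\le N_b$ satisfies
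$$[Q(Y_1,U_0,\vartheta)\cdots Q(Y_k,U_{k-1},\vartheta)]_{ij}\ge\varepsilon\,[Q(Y_1,U_0,\vartheta)\cdots Q(Y_k,U_{k-1},\vartheta)]_{i'j}\quad\text{a.s.}\tag{F}$$
We do not assume (F).

*Assumption 2.3:* One of the following holds on all observation strings.

1) For some $M$, we have $\|\hat\theta_{t+1}-\hat\theta_t\|\le M/(t+1)$ and $\sup_{\boldsymbol\Psi}|h_\vartheta-h_{\vartheta'}|\le M\|\vartheta-\vartheta'\|$.
2) $\hat\theta_{t+1}=\hat\theta_t$ unless $t+1$ is a power of $2$.

The first alternative is the increment bound of [11], together with a Lipschitz form of the continuity used in its proof. The second needs no regularity of $h_\vartheta$ in $\vartheta$. In both cases there is a bounded deterministic sequence $\delta_t$ with
$$\|\hat\theta_{t+1}-\hat\theta_t\|\le\delta_t,\qquad \sup_{\boldsymbol\Psi}|h_{\hat\theta_{t+1}}-h_{\hat\theta_t}|\le\delta_t,\qquad \sum_{t=s}^{T-1}\delta_t\le C\Big(1+\log\frac Ts\Big)\tag{4}$$
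for $1\le s<T$.

### D. Substochastic Matrices

Since $\hat\theta_{t+1}$ may depend on $Y_{t+1}$, the matrices used in (3) need not form a transition law. Given $Y^t$, define
$$r_t=\max\Big\{1,\ \max_i\sum_{y,j}Q\big(y,U_t,\hat\theta_{t+1}(Y^t,y)\big)_{ij}\Big\},\qquad R_t(y)=\frac{Q\big(y,U_t,\hat\theta_{t+1}(Y^t,y)\big)}{r_t}.$$
Then $\sum_yR_t(y)$ is substochastic, and $\hat\psi_{t+1}$ is proportional to $\hat\psi_tR_t(Y_{t+1})$. For predictable estimates $r_t=1$. By (1) and (4),
$$e^{-2K\delta_t}Q(y,U_t,\hat\theta_t)\le R_t(y)\le e^{K\delta_t}Q(y,U_t,\hat\theta_t).\tag{5}$$
Define the likelihood ratios
$$\ell_t=\frac{Q(Y_{t+1},U_t,\theta)_{X_tX_{t+1}}}{R_t(Y_{t+1})_{X_tX_{t+1}}},\qquad L_{s,T}=\prod_{t=s}^{T-1}\ell_t,\qquad L_T=L_{0,T},$$
and the one-step Kullback–Leibler error
$$\kappa(\vartheta)=\max_{i,u}\sum_{y,j}Q(y,u,\theta)_{ij}\log\frac{Q(y,u,\theta)_{ij}}{Q(y,u,\vartheta)_{ij}}.$$

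## III. MAIN RESULT

We first study an auxiliary chain for which (3) is the exact filter. Fix $1\le s<T$ and a string $y^s$. Under $\hat{\mathbb P}$, the state $X_s$ has law $\hat\psi_s(y^s)$. At each time $t\ge s$, the chain moves to $j$ and emits $y$ with probability $R_t(y)_{X_tj}$, and it is killed with the remaining probability. Actions and estimates are the same functions of the observations as before. Put $\xi_t=c(X_t,U_t)-\rho_{\hat\theta_t}$ while the chain is alive, and $\xi_t=0$ afterwards.

The following lemma bounds the fluctuations of the hidden cost without any mixing.

*Lemma 3.1:* Under Assumptions 2.1–2.3, uniformly in $y^s$,
$$\hat{\mathbb E}\Big(\sum_{t=s}^{T-1}\xi_t\Big)^2\le C\,T\Big(1+\log\frac Ts\Big).$$

*Proof:* By (4), (5), and the monotonicity and homogeneity of $h_\vartheta$, every $\mu\ge0$ and every string $y^k$ satisfy
$$\Big|\sum_y h_{\hat\theta_{k+1}(y^k,y)}\big(\mu R_k(y)\big)-\sum_yh_{\hat\theta_k}\big(\mu Q(y,U_k,\hat\theta_k)\big)\Big|\le\epsilon_k\,\mu\mathbf 1,\tag{6}$$
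where $\epsilon_k=\delta_k+H(e^{2K\delta_k}-1)\le C\delta_k$. Let $H'=H+\sum_{k=s}^{T-1}\epsilon_k$.

Fix $t\in[s,T)$, a string $y^t$, and $\mu\in\boldsymbol\Psi$. For a continuation $w=(y_{t+1},\dots,y_k)$, put $\mu_w=\mu R_t(y_{t+1})\cdots R_{k-1}(y_k)$. The masses $\mu_w\mathbf 1$ over continuations of a given length sum to at most $1$. If the chain is alive at time $t$ with history $y^t$ and $X_t\sim\mu$, then $\sum_{k=t}^{T-1}\xi_k$ has mean
$$F_t(\mu,y^t)=\sum_{k=t}^{T-1}\ \sum_{|w|=k-t}\big(\mu_wc_{U_k}-\rho_{\hat\theta_k}\mu_w\mathbf 1\big).$$
Here $U_k$ and $\hat\theta_k$ are evaluated at $(y^t,w)$. By (2) and (6), each summand is at least
$$h_{\hat\theta_k}(\mu_w)-\sum_yh_{\hat\theta_{k+1}}(\mu_{wy})-\epsilon_k\,\mu_w\mathbf 1.$$
The sum telescopes, so $F_t(\mu,y^t)\ge-H'$ for every $\mu\in\boldsymbol\Psi$.

If $\mu=\hat\psi_t(y^t)$, then each $\mu_w$ is a nonnegative multiple of $\hat\psi_k(y^t,w)$, and $U_k$ attains the minimum in (2). The summand is then at most the last display with $+\epsilon_k$ in place of $-\epsilon_k$. Hence $F_t(\hat\psi_t,y^t)\le H'$.

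Let $G_t=\hat{\mathbb E}[\sum_{k=t}^{T-1}\xi_k\mid\mathcal F_t]$. The lower bound, applied to point masses, gives $G_t\ge-H'$. Given survival and $Y^t$, the state $X_t$ has law $\hat\psi_t$, so the upper bound gives $\hat{\mathbb E}G_t\le H'$. Therefore $\hat{\mathbb E}|G_t|\le3H'$. Since $|\xi_t|\le1$,
$$\hat{\mathbb E}\Big(\sum_t\xi_t\Big)^2=\sum_t\hat{\mathbb E}\big[2\xi_tG_t-\xi_t^2\big]\le6H'T,$$
and (4) completes the proof. ∎

*Theorem 3.2:* Suppose that Assumptions 2.1–2.3 hold and that $\hat\theta_t\to\theta$ in probability. Each of the following conditions implies that $T^{-1}\sum_{t<T}c(X_t,U_t)\to\rho_\theta$ in $L^1(\mathbb P)$, and hence that $\pi^a$ is self-optimizing.

1) $\mathbb E\|\hat\theta_t-\theta\|^2=O(1/t)$, and $t\,\hat\psi_t(X_t)\to\infty$ in probability.
2) $L_T/T\to0$ in probability.
3) $\|\hat\theta_t-\theta\|=o(1/t)$, uniformly over observation strings.
4) The estimates are predictable, and a.s.
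$$\limsup_{T\to\infty}\frac1{\log T}\sum_{t=1}^T\kappa(\hat\theta_t)<1.$$
This holds in particular for predictable estimates with $\|\hat\theta_t-\theta\|=o(t^{-1/2})$ a.s.

*Proof:* Fix $\eta\in(0,1)$, and let $s=\lceil\eta T\rceil$ and $D=L_{s,T}/\hat\psi_s(X_s)$. We first show that the conclusion follows if
$$D/T\to0\ \text{ in probability, for every }\eta.\tag{7}$$
Given $Y^s=y^s$, a possible path $(x_s,y_{s+1},x_{s+1},\dots,y_T,x_T)$ has probability $\psi_s(x_s)D$ times its $\hat{\mathbb P}$-probability. Put $\Xi=\sum_{t=s}^{T-1}(c(X_t,U_t)-\rho_{\hat\theta_t})$. For $\gamma>0$, Lemma 3.1 gives
$$\mathbb E[\Xi^2;\,D\le\gamma T]\le C\gamma T^2\big(1+\log(1/\eta)\big).$$
Consequently,
$$\mathbb E|\Xi|/T\le\mathbb P(D>\gamma T)+\sqrt{C\gamma(1+\log(1/\eta))}.$$
Letting $T\to\infty$ and then $\gamma\to0$ shows that $\mathbb E|\Xi|/T\to0$. The first $s$ stages contribute at most $\eta+1/T$, and $\mathbb E|\rho_{\hat\theta_t}-\rho_\theta|\to0$. Since $\eta$ is arbitrary, the conclusion follows.

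We need one more observation. Let $\vartheta$ be $\mathcal F_t$-measurable, and put
$$\zeta_t(\vartheta)=\log\frac{Q(Y_{t+1},U_t,\theta)_{X_tX_{t+1}}}{Q(Y_{t+1},U_t,\vartheta)_{X_tX_{t+1}}}.$$
Then $|\zeta_t|\le K\|\vartheta-\theta\|$ and $\mathbb E[e^{-\zeta_t}\mid\mathcal F_t]=1$. On bounded intervals, $e^{-z}-1+z$ lies between two positive multiples of $z^2$. Thus
$$C^{-1}\mathbb E[\zeta_t^2\mid\mathcal F_t]\le\mathbb E[\zeta_t\mid\mathcal F_t]\le\kappa(\vartheta)\le C\|\vartheta-\theta\|^2.\tag{8}$$

*Condition 1.* By (5), $|\log\ell_t-\zeta_t(\hat\theta_t)|\le2K\delta_t$. Split $\sum_{t=s}^{T-1}\zeta_t(\hat\theta_t)$ into its conditional means and a martingale. By (4) and (8), $\mathbb E|\log L_{s,T}|$ is bounded in $T$ for fixed $\eta$. Since $D/T\le L_{s,T}/(s\hat\psi_s(X_s))$, (7) holds.

*Condition 2.* We have $D=L_T/(L_s\hat\psi_s(X_s))$. Dividing the probability of a path of length $s$ by $L_s$ replaces each true transition matrix by $R_t$. Summing over $x_0,\dots,x_{s-1}$ then gives $\hat\psi_s(x_s)\,\psi_0R_0(y_1)\cdots R_{s-1}(y_s)\mathbf 1$. Hence
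$$\mathbb E\frac1{L_s\hat\psi_s(X_s)}\le N_x\sum_{y^s}\psi_0R_0(y_1)\cdots R_{s-1}(y_s)\mathbf 1\le N_x,$$
and (7) follows from Markov's inequality.

*Condition 3.* By (1), $\log r_t=o(1/t)$ and $\log\ell_t=o(1/t)$ uniformly. So $L_T=T^{o(1)}$, and Condition 2 holds.

*Condition 4.* Here $\log\ell_t=\zeta_t(\hat\theta_{t+1})$. By (8), $\log L_T\le\sum_{t=1}^T\kappa(\hat\theta_t)+N_T$, where $N$ is a martingale with $\langle N\rangle_T=O(\log T)$ a.s. The martingale strong law [15, Ch. 12] gives $N_T=o(\log T)$. Hence $\limsup\log L_T/\log T<1$ a.s., and Condition 2 holds. The last assertion follows from (8). ∎

We now show that all four conditions are sharp, using one model.

*Example 1:* The state is $(b,w)\in\{0,1\}\times\{-1,1\}$. The bit $b$ indicates a faulty machine, and $w$ is the hidden price of a spare. An action consists of a decision, *keep* or *replace*, and a supplier $\sigma=\pm1$ for the next period. Keeping costs $(1+b)/2$ and leaves $b'=b$. Replacing costs $(1+w)/2$ and sets $b'=0$. The parameter is $\vartheta=(\alpha,\phi)\in[-\frac12,\frac12]^2$. The observation $y=\pm1$ and the next price $w'$ have joint law
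$$\frac{1+\alpha b'y}{2}\cdot\frac{1+\sigma\phi w'}{2}.$$
Assumption 2.1 clearly holds, and all row sums are positive. Let $p(\psi)$ and $m(\psi)$ be the means of $b$ and $w$ under $\psi$.

*Lemma 3.3:* In Example 1, Assumption 2.2 holds with
$$h_\vartheta(\psi)=\frac{1+\min\{p(\psi),m(\psi)\}}2,\qquad\rho_\vartheta=\frac{1-|\phi|}2.$$
A minimizing law $\pi^*$ keeps the machine exactly when $p<m$, and takes $\sigma=-1$ if $\phi\ge0$ and $\sigma=1$ otherwise. For any constant sequence of estimates, (F) holds with $N_b=2$ and $\varepsilon=1/2$.

*Proof:* The smaller of the two one-stage costs is $h_\vartheta(\psi)$. After any action and observation, the posterior has $m=\sigma\phi$ and $p\ge0$. Its value under $h_\vartheta$ is therefore at least $(1-|\phi|)/2$, with equality for the stated $\sigma$. This proves (2), and concavity is clear.

With a constant estimate, $m(\hat\psi_1)\le0$, so the machine is replaced at time $1$. A replacement matrix has identical rows. Any two row sums of the preceding matrix have ratio at least $1/2$. This gives (F) with $k=2$. ∎

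Note that $h_\vartheta$ does not depend on $\vartheta$.

*Theorem 3.4:* In Example 1 let $\theta=(0,0)$, so that $\rho_\theta=1/2$, and use the law $\pi^*$ of Lemma 3.3.

1) For every integer $n\ge1$ there are a prior and estimates satisfying Assumption 2.3-(1) for which $J=2/3$, although $\|\hat\theta_t-\theta\|=O(1/t)$ uniformly and, a.s.,
$$\liminf_t t\,\hat\psi_t(X_t)\ge n/4,\qquad\sup_{T\ge1} L_T/T<\infty.$$
2) There are a prior and deterministic estimates satisfying Assumption 2.3-(1) for which $J>1/2$, although $\|\hat\theta_t-\theta\|=O(t^{-1/2})$ and $t\,\kappa(\hat\theta_t)\to1$.

*Proof:* Write $X_t=(B_t,W_t)$. Under the true parameter, whatever the actions, the variables $Y_t,W_t$ for $t\ge1$ are independent fair signs, independent of $X_0$. Put
$$g_t=\tfrac12\min\{1,n/(t+1)\},\qquad\hat\phi_t=(-1)^tg_t.$$
Take a product prior with $m(\psi_0)=1/2$ and $p(\psi_0)=p_0\in(0,1)$, and put $o_0=p_0/(1-p_0)$.

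The supplier chosen at time $t$ is $(-1)^{t+1}$, so (3) gives $m(\hat\psi_t)=g_t$ for all $t$. Until the first replacement, the odds of a fault under $\hat\psi_t$ are
$$o_t=o_0\prod_{k=1}^t(1+\hat\alpha_kY_k).$$
Since $p(\hat\psi_t)<o_t$, the machine is never replaced on the event
$$\mathcal E=\Big\{o_0\prod_{k=1}^t(1+\hat\alpha_kY_k)\le g_t\ \text{ for all }t\ge0\Big\}.$$
This event is independent of $B_0$. For $t\ge1$ the price $W_t$ is independent of $U_t$, so the expected cost at time $t$ is $\frac12+\frac12\mathbb P(\text{keep at }t,\ B_t=1)$. Thus
$$J\ge\tfrac12+\tfrac12p_0\,\mathbb P(\mathcal E),\tag{9}$$
with equality if $\mathbb P(\mathcal E)=1$.

For part 1, take $p_0=1/3$. Let $\hat\alpha_t=0$ for $t<n$, and $\hat\alpha_t=-Y_t/(t+1)$ for $t\ge n$. The errors and increments are $O(1/t)$. The product telescopes to give $o_t=g_t$ on every string, so $J=2/3$.

On $\{B_0=1\}$,
$$t\,\hat\psi_t(X_t)=\frac{t\,g_t}{1+g_t}\cdot\frac{1+g_tW_t}2\longrightarrow\frac n4,$$
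and on $\{B_0=0\}$ the limit is infinite. Moreover $r_t=1$, so
$$L_T=(2g_T)^{-B_0}\prod_{t=1}^T(1+g_tW_t)^{-1}.$$
The last product converges a.s. to a finite limit because $\sum g_t^2<\infty$. This proves part 1.

For part 2, take $n=1$ and let $\hat\alpha_t=a_t>0$, where
$$a_t^2=\min\Big\{\frac14,\ \frac{2+2(\log(t+2))^{-1/4}}{t+1}\Big\}.$$
The increments of $\hat\theta_t$ are $O(1/t)$, and
$$\kappa(\hat\theta_t)=-\tfrac12\log(1-a_t^2)-\tfrac12\log(1-g_t^2)\sim1/t.$$
For $y=\pm1$ we have
$$\log(1+ay)=\tfrac12\log(1-a^2)+y\operatorname{artanh}a.\tag{10}$$
Since $\sum_{t\ge2}a_t^2(\log t)^{-3/2}<\infty$, Kolmogorov's criterion gives $\sum_{k\le t}Y_k\operatorname{artanh}a_k=o((\log t)^{3/4})$ a.s. Hence
$$\sum_{k=1}^t\log(1+a_kY_k)=-\log t-\big(\tfrac43+o(1)\big)(\log t)^{3/4}\quad\text{a.s.}$$
It follows that $\sup_t g_t^{-1}\prod_{k\le t}(1+a_kY_k)<\infty$ a.s. For small $p_0>0$ we therefore have $\mathbb P(\mathcal E)\ge1/2$, and (9) gives $J\ge1/2+p_0/4$. ∎

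Part 1 shows that no constant lower bound on $t\,\hat\psi_t(X_t)$ suffices in Condition 1, and that $o$ cannot become $O$ in Conditions 2 and 3. Part 2 shows that equality cannot be allowed in Condition 4. The oscillation of $\hat\phi_t$ does not cause failure by itself. With the same $\hat\phi_t$ and deterministic $a_t\sim\sqrt{2\lambda/t}$ having increments $O(1/t)$, Theorem 3.2 gives self-optimality for every $0<\lambda<1$.

The estimates above were designed to fail. The next example shows that sample means can cross the threshold too.

*Example 2:* The state is $b\in\{0,1\}$. Keeping costs $b$ and leaves $b'=b$. Replacing costs $1$ and sets $b'=0$. Let $\Theta=[-\frac12,\frac12]^d$. The observation $(z,z')\in\{-1,1\}^{d}\times\{-1,1\}^d$ has law
$$\prod_{i=1}^d\frac{1+b'\vartheta_iz_i}2\cdot\frac{1+\vartheta_iz'_i}2.$$
Thus $z$ comes from fault sensors, and $z'$ is a calibration sample. Identify a belief with the fault probability $p$.

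Let $h_\vartheta(p)$ be the optimal expected total cost. It is concave, lies in $[0,1]$, and vanishes at $p=0$. The optimality equation for nonnegative costs [2, Ch. 9] is (2) with $\rho_\vartheta=0$. So Assumptions 2.1 and 2.2 hold. Let $\pi^*$ be any minimizing selector for this solution.

Put $S_n=Z'_1+\dots+Z'_n$ and $\hat\theta_0=(\frac12,\dots,\frac12)$. For $t\ge1$, let $\hat\theta_t$ be the projection of $S_{n(t)}/n(t)$ onto $\Theta$, where either $n(t)=t$ or $n(t)=2^{\lfloor\log_2t\rfloor}$. For every true parameter and every policy, these estimates are strongly consistent with mean square error at most $2d/t$. The first schedule has increments $O(1/t)$, as in [11]. The second satisfies Assumption 2.3-(2).

*Lemma 3.5:* In Example 2, $\pi^*(p,\vartheta)$ keeps the machine whenever $p\le\|\vartheta\|^2/(10d)$.

*Proof:* Replacement has value $1$ in (2), so it suffices to show that $h_\vartheta(p)<1$. This is clear if $p=0$, so let $\vartheta\ne0$. Consider the policy that replaces once, at the first time $\tau$ when the likelihood ratio $\prod_{k\le\tau}\prod_i(1+\vartheta_iZ_{k,i})$ is at least $2$.

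If $b=0$, this ratio is a nonnegative martingale with mean one, so the expected cost is at most $1/2$. If $b=1$, its logarithm has independent, identically distributed bounded increments. They are at most $d\log(3/2)$, and their mean is at least $\|\vartheta\|^2/2$ by Pinsker's inequality. Wald's identity gives $\mathbb E\tau\le3d/\|\vartheta\|^2$. Using $\|\vartheta\|^2\le d/4$, we get
$$h_\vartheta(p)\le\tfrac12+p\big(1+3d/\|\vartheta\|^2\big)\le\tfrac12+4dp/\|\vartheta\|^2\le\tfrac9{10}.\qquad∎$$

*Lemma 3.6:* Let $\theta=0$ in Example 2. For either schedule,
$$\liminf_{t\to\infty}\frac1{\log t}\sum_{k=1}^t\|\hat\theta_k\|^2\ge d\quad\text{a.s.}$$
If $d\ge3$, then a.s. $\|\hat\theta_t\|^2\ge t^{-6/5}$ for all large $t$. Moreover, with positive probability $\hat\theta_t\neq0$ for all $t$.

*Proof:* See the Appendix. ∎

*Theorem 3.7:* Let $\theta=0$ in Example 2.

1) If $d\ge3$, then for either schedule and every sufficiently small prior fault probability $p_0>0$, we have $J>0=\rho_\theta$.
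2) If $d\le2$ and $n(t)=t$, then $J=0$ for every prior.

*Proof:* All coordinates of all observations are independent fair signs, independent of $X_0$. The calibration factor cancels in (3). Until the first replacement, the estimated odds of a fault are therefore $o_0\Pi_t$, where $o_0=p_0/(1-p_0)$ and
$$\Pi_t=\prod_{k=1}^t\prod_{i=1}^d(1+\hat\theta_{k,i}Z_{k,i}).$$
Let $A_t=\sum_{k=1}^t\|\hat\theta_k\|^2$. By (10),
$$\log\Pi_t\le-\tfrac12A_t+\sum_{k\le t,\,i}Z_{k,i}\operatorname{artanh}\hat\theta_{k,i}.$$
Given the whole calibration sequence, the last sum is a martingale with variance at most $CA_t$. Since $A_t\to\infty$, it is $o(A_t)$ a.s. Lemma 3.6 now gives $\Pi_t\le t^{-d/2+o(1)}$ a.s.

Let $d\ge3$. Since $d/2>6/5$, Lemma 3.6 shows that $\Gamma=\sup_{t\ge0}\Pi_t/\|\hat\theta_t\|^2$ is finite with positive probability. Choose $\gamma<\infty$ with $\mathbb P(\Gamma\le\gamma)>0$, and let $0<o_0\le1/(10d\gamma)$. By Lemma 3.5 the machine is never replaced on $\{\Gamma\le\gamma\}$. This event is independent of $X_0$, so $J\ge p_0\,\mathbb P(\Gamma\le\gamma)>0$.

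Let $d\le2$ and $n(t)=t$. The walk $S_t$ is recurrent, because $\mathbb P(S_{2n}=0)$ has order $n^{-d/2}$. So $\hat\theta_t=0$ at some finite time a.s. For $\vartheta=0$ the observations are uninformative and $h_0(p)=1$ for all $p>0$, so replacement is the only minimizer at such $p$. If $p_0>0$, the machine is therefore replaced a.s. Once the estimated fault probability is zero, the machine is sound and is kept forever. The total cost is finite a.s., and $J=0$ by bounded convergence. ∎

## IV. CONCLUSION

Under Assumptions 2.1–2.3, the plug-in policy with consistent estimates is self-optimizing whenever the likelihood ratio $L_T$ is $o(T)$, and it can fail when $L_T=O(T)$. This gives the critical speeds $t^{-1/2}$ for predictable estimates and $t^{-1}$ for general ones. The forgetting condition of [11] therefore cannot be replaced by root-$t$ consistency. Nor is it enough to verify that condition for each fixed value of the estimate.

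The examples do not contradict [11], since forgetting fails along their adaptive trajectories. Theorem 3.2 does not contain the result of [11] either, as it needs a fixed zero pattern and Assumption 2.3. The thresholds are worst-case statements. In both examples the failure is shown at a parameter for which two hidden states with different costs produce the same observations.

## APPENDIX

*Proof of Lemma 3.6:* By the strong law, the projection in the definition of $\hat\theta_t$ is eventually inactive. For the first claim it thus suffices to consider
$$A'_t=\sum_{k=1}^t\|S_{n(k)}\|^2/n(k)^2.$$
We have $k/2\le n(k)\le k$, so $\mathbb EA'_t=d\sum_{k\le t}1/n(k)\ge d\log t$. For $m\le n$,
$$\operatorname{Cov}(\|S_m\|^2,\|S_n\|^2)=\operatorname{Var}\|S_m\|^2=2dm(m-1).$$
Hence
$$\operatorname{Var}A'_t\le4d\sum_{k\le t}k/n(k)^2\le16d(1+\log t).$$
Chebyshev's inequality and the Borel–Cantelli lemma give the claim along $t_j=\lceil e^{j^2}\rceil$. It extends to all $t$ because $A'_t$ is nondecreasing and $\log t_{j+1}/\log t_j\to1$.

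For the remaining claims we use the escape argument of Dvoretzky and Erdős [6]. Let $d\ge3$, $N=2^j$ and $q=(2N)^{2/5}$. Since $\max_z\mathbb P(S_n=z)\le Cn^{-d/2}$, the expected number of $n\in[N,3N]$ with $\|S_n\|_\infty\le2q$ is at most $CN^{1-d/2}q^d$.

Suppose that $\|S_n\|_\infty\le q$ for some $n\in[N,2N]$, and restart the walk at the first such time. For $0\le m\le q^2/(2d)\le N$, Chebyshev's inequality gives $\mathbb P(\|S_m\|_\infty\le q)\ge1/2$. By the strong Markov property, the conditional expectation of the preceding count is at least $q^2/(4d)$. Therefore
$$\mathbb P\Big(\min_{N\le n\le2N}\|S_n\|_\infty\le q\Big)\le C\big(q/\sqrt N\big)^{d-2}\le CN^{-1/10}.$$
This is summable in $j$, so a.s. $\|S_n\|\ge n^{2/5}$ for all large $n$. Consequently $\|\hat\theta_t\|^2\ge n(t)^{-6/5}\ge t^{-6/5}$ for all large $t$. In particular the walk is transient, so with positive probability it never returns to $0$. On that event $\hat\theta_t\ne0$ for all $t$. ∎
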